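# The Ibragimov–Hasminskii Constant for Several Linear Functionals

Claude

*Autonomous unpublished manuscript*

**Short Title:** Affine Risk for Several Functionals

**Key Words and Phrases:** Minimax risk, Affine estimate, Bounded normal mean, Convex parameter space, Gaussian width.

## 1. Introduction

Feldman and Brown (1989) proved that the constant

$$\lambda=\sup_{m>0}\frac{m^2}{(1+m^2)\,r_m}$$

is at most 1.25. Here $r_m$ is the minimax quadratic risk for one $N(\theta,1)$ observation with $|\theta|\le m$. Their table places $\lambda$ near 1.247, so little room is left in the number itself. Its importance comes from a theorem developed by Ibragimov and Hasminskii (1984), Donoho and Liu (1991) and Donoho (1994). For one linear functional of a Gaussian mean in a convex set, the minimax risk is at least $1/\lambda$ times the minimax risk of affine estimates. We determine how much of this lower bound survives when $k$ functionals are estimated together.

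Let $\Lambda_k$ be the supremum of the ratio of affine minimax risk to minimax risk for $k$ linear functionals, under squared Euclidean loss and standard Gaussian noise. The parameter set may be any compact convex set of any finite dimension. Treating the functionals one at a time gives $\Lambda_k\le\lambda k\le1.25k$, and we know of no better general bound. Smaller factors are available for special sets; see Donoho, Liu and MacGibbon (1990) and Juditsky and Nemirovski (2018).

In the other direction, the cost of linearity in noiseless problems is tied to extension properties of linear operators; see Werschulz and Woźniakowski (1986) and Creutzig and Wojtaszczyk (2004). The projection constant of Euclidean $k$-space is asymptotic to $(2k/\pi)^{1/2}$ (Grünbaum (1960), Rutovitz (1965)). This suggests growth of order $k$ with slope $2/\pi$.

Neither $\lambda$ nor $2/\pi$ is the correct slope. We prove that, for an absolute constant $C$ and every $k\ge1$,

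$$\kappa k+\frac1{72}\le\Lambda_k\le\kappa k+C,\qquad\text{where}\quad \kappa=\sup_{w>0}\frac{w^2}{(1+w^2)\,\rho_w}.\tag{1.1}$$

Here $\rho_w$ is the supremum of the minimax risks for a normal mean restricted to a set of Gaussian width at most $w$. Thus the slope is again the constant of a bounded normal mean problem, with Gaussian width in place of the half-length of an interval. Pathak and Zhivotovskiy (2026) and Khribch and Chérief-Abdellatif (2026) compare Gaussian width, up to constant factors, with risks integrated over the noise level. Formula (1.1) involves the exact extremal risk at one noise level.

Section 3 shows that $17/24\le\kappa<0.878$. Section 4 proves (1.1), by an example and a matching lower bound for the minimax risk. The example also gives $\Lambda_2>1.68$, so the factor 1.25 already fails for two functionals. Section 5 finds the noiseless constant for every $k$. It also shows that the slope is at most $2/\pi=0.636\ldots$ if the noise is absent or the parameter set is symmetric. We do not determine $\kappa$ more precisely than stated, and we do not compute $C$.

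## 2. Definitions and Notations

Throughout, $Z$ is a standard normal vector of the appropriate dimension, and a prime denotes transposition. The letter $C$ denotes absolute constants.

We observe $Y=\theta+Z$, where $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^n$. Let $T$ be a $k\times n$ matrix such that $T\theta$ is not constant on $\Theta$. Put

$$R_N=\inf_\delta\sup_{\theta\in\Theta}E|\delta(Y)-T\theta|^2 .$$

Let $R_A$ be the same infimum over affine $\delta$, and let $\Lambda_k=\sup_{n,\Theta,T}R_A/R_N$. The results of Donoho (1994) and Feldman and Brown (1989) give

$$R_A\le\lambda R_N\le1.25\,R_N\qquad\text{when }k=1.\tag{2.1}$$

For a compact set $F$ let $h_F(z)=\max_{x\in F}\langle x,z\rangle$. Its Gaussian width is $\omega(F)=Eh_F(Z)$. The width is translation invariant, and comparison with a two-point subset gives

$$\operatorname{diam}F\le\sqrt{2\pi}\,\omega(F).\tag{2.2}$$

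For a random vector $X$ with finitely many values, independent of $Z$, the Bayes risk is $B(X)=E|X-E(X\mid X+Z)|^2$. Define

$$\rho_w=\sup\{B(X):\omega(\operatorname{supp}X)\le w\},\qquad \kappa_w=\frac{w^2}{(1+w^2)\rho_w},\qquad\kappa=\sup_{w>0}\kappa_w .$$

The dimension of $X$ is unrestricted. The function $\rho_w$ is nondecreasing, and it is finite by (2.2). By the minimax theorem, it is the supremum of the minimax risks for estimating the whole mean over compact convex sets of width at most $w$.

For real $\nu>0$ write

$$a_\nu=(E\chi_\nu)^2=2\,\Gamma\!\left(\tfrac{\nu+1}2\right)^2\Big/\,\Gamma\!\left(\tfrac\nu2\right)^2 .$$

Then $a_\nu a_{\nu+1}=\nu^2$, and $a_\nu/\nu\to1$ as $\nu\to\infty$.

Finally, to a finitely supported prior $g$ on $\Theta$, with covariance matrix $\Sigma$, attach

$$L=T\Sigma(I+\Sigma)^{-1},\qquad b=(T-L)(\theta-E_g\theta),$$
$$S=E_g\,bb',\qquad V=LL',\qquad W=S+V.$$

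The first lemma is the usual duality for affine risk; compare Pinsker (1980) and Juditsky and Nemirovski (2018).

**Lemma 1.** *We have $E_gb=0$, $E_g\,\theta b'=L'$ and $W=TL'$. Moreover $R_A=\sup_g\operatorname{tr}W$.*

**Proof:** Since $T-L=T(I+\Sigma)^{-1}$, we have $E_g\theta b'=\Sigma(T-L)'=L'$. Hence $S=(T-L)L'$ and $W=TL'$.

The Bayes risk of an affine estimate is convex in its coefficients and affine in the first two moments of the prior. These moments range over a compact convex set, and all of them are attained by finitely supported priors. By the minimax theorem, $R_A$ is the supremum over $g$ of the least affine Bayes risk. The least squares estimate has linear part $L$ and error $LZ-b$, so its Bayes risk is $\operatorname{tr}W$. ∎

The next lemma takes the place of the hardest one-dimensional subfamily of Donoho and Liu. It also explains why a width appears in (1.1).

**Lemma 2.** *Let $K\subset\mathbb R^k$ be finite. Suppose that either*

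*(a) $E_gh_K(b)\le1$; or*

*(b) $\Theta=-\Theta$, and $E_g|\langle u,b\rangle|\le1$ for every $u\in K$.*

*Then $R_N$ is at least the Bayes risk, under any prior for $u$ on $K$, of estimating $Wu$ from $L'u+Z$.*

**Proof:** In case (a) put $q=h_K(b)+1-E_gh_K(b)$ and $\theta_0=E_g(q\theta)$. For $u\in K$ the weight $q-\langle u,b\rangle$ is nonnegative and has mean one. By convexity and Lemma 1,

$$\theta_0-L'u=E_g[(q-\langle u,b\rangle)\theta]\in\Theta .$$

In case (b), $-L'u=-E_g[\langle u,b\rangle\theta]\in\Theta$, and we take $\theta_0=0$. In both cases $T(\theta_0-L'u)=T\theta_0-Wu$. Restricting the problem to these parameters proves the lemma. ∎

## 3. Bounds for the Constant $\kappa$

**Theorem 1.** *$17/24\le\kappa<0.878$. In addition, $\rho_4>2$ and $\kappa=\sup_{0<w\le4}\kappa_w$.*

The lower bound rests on Lemmas 3 and 4, and the upper bound on Lemma 5.

**Lemma 3.** *For real $\nu\ge1$, $\ a_\nu\ge p(\nu):=\nu-\frac12+\frac1{8\nu}$.*

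**Proof:** We have $a_{\nu+2}=a_\nu(\nu+1)^2/\nu^2$ and

$$\nu^2p(\nu+2)-(\nu+1)^2p(\nu)=\frac{3\nu-2}{8\nu(\nu+2)}>0 .$$

Hence $a_{\nu+2j}/p(\nu+2j)$ decreases in $j$. Its limit is 1. ∎

**Lemma 4.** *If $w^2=1/3$, then $\rho_w\le6/17$.*

**Proof:** Let $X$ be nonconstant with support $F$, where $\omega(F)\le w$. Let $t_i$ be the positive eigenvalues of its covariance matrix, and put $y_i=t_i/(1+t_i)$. The best affine estimate gives $B(X)\le Q:=\sum y_i$.

For fixed $z$, the range $h_F(z)+h_F(-z)$ of $\langle z,X\rangle$ is at least twice its standard deviation. Therefore

$$\omega(F)\ge E\Big(\sum t_iZ_i^2\Big)^{1/2}=\frac1{2\sqrt\pi}\int_0^\infty\Big[1-\prod_i(1+2st_i)^{-1/2}\Big]s^{-3/2}\,ds.\tag{3.1}$$

With $t=y/(1-y)$, the function

$$\frac{\log(1+2st)}{y}=\int_{-1}^{2s-1}\frac{dz}{1+zy}$$

is convex in $y\in(0,1)$. Put $\bar y=\sum y_i^2/Q$, $\ \bar t=\bar y/(1-\bar y)$ and $\nu=Q/\bar y\ge1$. Jensen's inequality with weights $y_i/Q$ gives

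$$\sum_i\log(1+2st_i)\ge\nu\log(1+2s\bar t).$$

Since $(1+2s\bar t)^{-\nu/2}$ is the Laplace transform of $\bar t\chi_\nu^2$, (3.1) yields $w^2\ge\bar t\,a_\nu$. Now $Q=\nu\bar t/(1+\bar t)$, so Lemma 3 gives

$$\frac{w^2}{Q}=\frac{w^2}\nu+\frac{w^2}{\nu\bar t}\ge\frac{w^2+a_\nu}{\nu}\ge1-\frac1{6\nu}+\frac1{8\nu^2}\ge\frac{17}{18}.$$

Thus $Q\le6/17$. ∎

**Lemma 5.** *(a) If $X$ is uniform on $\{-a,a\}^d$, its support has width $da\sqrt{2/\pi}$. For every $\tau>0$,*

$$B(X)\ge\frac{2\sqrt\tau}{1+\tau}\,d\,a^2e^{-(1+\tau)a^2/2}.$$

*(b) If $X$ is uniform on the vertices of an equilateral triangle of side $2a$, its support has width $3a/\sqrt{2\pi}$, and*

$$B(X)\ge\frac{96}{25}\cdot\frac{a^2}{2e^{14a^2/15}+e^{-2a^2/5}}.$$

**Proof:** Width and Bayes risk add over independent coordinates, so in (a) take $d=1$. The width is half the expected range of $\langle Z,x\rangle$ over the support. The range of three numbers is half the sum of their pairwise distances. These facts give both widths.

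Let the support be $x_1,\dots,x_j\in\mathbb R^{j-1}$, with $j=2$ or $3$. Put the origin at the midpoint of $x_1$ and $x_2$. Let $\phi$ be the standard normal density, $\phi_i=\phi(\cdot-x_i)$, and $\Phi=\sum_i\phi_i/\phi$. Writing the posterior variance as a sum over pairs and using symmetry, we get

$$B(X)=\frac1j\sum_{i<l}|x_i-x_l|^2\int\frac{\phi_i\phi_l}{\phi\,\Phi}=2(j-1)a^2e^{-a^2}\int\frac\phi\Phi .$$

For any density $q$, the Cauchy–Schwarz inequality gives $\int\phi/\Phi\ge(\int\sqrt{\phi q})^2/\int q\Phi$. If $q$ is the $N(\mu,\tau I)$ density, then

$$\Big(\int\sqrt{\phi q}\Big)^2=\Big(\frac{2\sqrt\tau}{1+\tau}\Big)^{j-1}e^{-|\mu|^2/(2+2\tau)},\qquad \int q\Phi=\sum_ie^{\langle x_i,\mu\rangle-(1-\tau)|x_i|^2/2}.$$

For (a) take $\mu=0$. For (b) take $\tau=2/3$ and $\mu=-x_3/3$, noting that $|x_3|^2=3a^2$. ∎

**Proof of Theorem 1:** Lemma 4 gives $\kappa\ge\frac14\cdot\frac{17}6=\frac{17}{24}$.

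For the upper bound we follow Feldman and Brown in covering the half-line by intervals, with explicit priors on each. Scale the priors of Lemma 5 to have width $w$. They give, respectively,

$$\kappa_w\le\frac{d(1+\tau)}{\pi\sqrt\tau}\cdot\frac{\exp\{(1+\tau)\pi w^2/(4d^2)\}}{1+w^2},\tag{3.2}$$

$$\kappa_w\le\frac{75}{64\pi}\cdot\frac{2e^{28\pi w^2/135}+e^{-4\pi w^2/45}}{1+w^2}.\tag{3.3}$$

Both right sides are log-convex in $w^2$. On an interval each is therefore largest at an endpoint. The endpoint values, rounded upward, appear in Table 1.

**Table 1: Upper Bounds for $\kappa_w$**

| Interval for $w^2$ | Prior | Bound used | Left end | Right end |
|---|---|---|---|---|
| $[0,\ 0.66]$ | two points | (3.2), $d=1$, $\tau=2/5$ | .7047 | .8771 |
| $[0.66,\ 1.25]$ | triangle | (3.3) | .8778 | .8657 |
| $[1.25,\ 4]$ | square | (3.2), $d=2$, $\tau=1/2$ | .8674 | .8774 |

Lemma 5(a) with $d=3$, $a^2=2\pi/9$ and $\tau=1/2$ gives $\rho_2>1.16$. Hence $\kappa_w<1/1.16<0.87$ for $w\ge2$, which completes the covering.

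The same $a$ and $\tau$ with $d=6$ give $\rho_4>2$. So $\kappa_w<1/2<\kappa$ for $w\ge4$. ∎

## 4. The Bound for $k$ Functionals

**Theorem 2.** *There is an absolute constant $C$ such that, for every $k\ge1$,*

$$\kappa k+\frac1{72}\ \le\ k\,\sup_{w>0}\frac{w^2}{(a_k/k+w^2)\,\rho_w}\ \le\ \Lambda_k\ \le\ \kappa k+C.\tag{4.1}$$

Taking $w^2=1/3$ and using Lemma 4 gives $\Lambda_2>1.68$ and $\Lambda_3>2.39$.

**Proof of the first inequality:** By Lemma 3, $a_k=k^2/a_{k+1}\le k^2/(k+\frac12)$. Thus $k-a_k\ge1/3$. For $w\le4$,

$$\frac{kw^2}{(a_k/k+w^2)\rho_w}=\kappa_w\Big(k+\frac{k-a_k}{a_k/k+w^2}\Big)\ge\kappa_w\Big(k+\frac1{51}\Big).$$

Take the supremum and apply Theorem 1. ∎

**Proof of the second inequality:** We construct a problem of estimating the mean vector of an unknown density. Everything except the linear part of the density is observed with high precision. Positivity then confines the mean vector to a set of small width, and affine estimates cannot use this information.

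Fix $w>0$ and a small $\varepsilon>0$. Let $U$ be uniform on the unit sphere of $\mathbb R^k$. Choose a random vector $\xi$ with finitely many values $\xi_i$, of probabilities $p_i>0$, such that

$$E\xi=0,\qquad E\xi\xi'=I,\qquad|\xi-\sqrt k\,U|\le\varepsilon .$$

To obtain it, average $\sqrt k\,U$ over the cells of a fine partition of the sphere and multiply by the inverse square root of the resulting covariance matrix.

Every nonempty compact $K\subset\mathbb R^k$ satisfies

$$\sum_ip_ih_K(-\xi_i)\ge\beta\,\omega(K),\qquad\beta=\sqrt{k/a_k}-\varepsilon\sqrt{2\pi}>0.\tag{4.2}$$

Indeed, both sides are translation invariant, so we may assume $0\in K$. Then $h_K$ is Lipschitz with constant $\operatorname{diam}K$, and $Eh_K(\sqrt k\,U)=\sqrt{k/a_k}\,\omega(K)$. Now use (2.2).

Let $f=(f_i)$ range over the simplex $f_i\ge0$, $\sum p_if_i=1$. Put

$$x(f)=\sum_ip_if_i\xi_i,\qquad y_i(f)=f_i-\langle\xi_i,x(f)\rangle .$$

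Note that $\sum p_iy_i(f)=1$. With $s=\beta w/(1+3\varepsilon)$ and $A$ large, let $\Theta$ be the set of all vectors $(s\,x(f),\,A\,y(f))$. Let $T$ be the projection on the first block.

*The affine risk.* Give probability $p_j$ to the vertex with $f_j=1/p_j$. At that vertex $x=\xi_j$. Under this prior $Ex=0$, $Exx'=I$ and $E(xy_i)=\xi_i-\xi_i=0$. Thus $\Sigma$ is block diagonal with first block $s^2I$. Lemma 1 gives

$$R_A\ge\frac{ks^2}{1+s^2}.\tag{4.3}$$

*The minimax risk.* The second block provides $\hat y_i=y_i+Z_i/A$. Let $c_i$ be the least integer multiple of $\varepsilon$ that is at least $\hat y_i+\varepsilon$, and put

$$K(c)=\{x\in\operatorname{conv}\{\xi_i\}:\ \langle\xi_i,x\rangle\ge-c_i\text{ for all }i\}.$$

For each of the countably many $c$, choose an estimate with values in $sK(c)$ that is minimax over $sK(c)$ to within $\varepsilon$. Apply it to the first block. If $K(c)$ is empty, estimate by zero.

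On the event that $|\hat y_i-y_i|\le\varepsilon$ for all $i$, we have $y_i\le c_i\le y_i+3\varepsilon$. Then $x(f)\in K(c)$, because $f_i\ge0$. By (4.2),

$$\beta\,\omega(K(c))\le\sum p_ic_i\le1+3\varepsilon,$$

so $\omega(sK(c))\le w$. The noises in the two blocks are independent. Hence the conditional risk on this event is at most $\rho_w+\varepsilon$.

The complementary event has probability tending to zero as $A\to\infty$, uniformly in $f$. The loss is bounded independently of $A$. Therefore $\limsup_{A\to\infty}R_N\le\rho_w+\varepsilon$. Combine this with (4.3) and let $\varepsilon\to0$, so that $s^2\to kw^2/a_k$. ∎

For the last inequality in (4.1) we place a random linear image of a nearly extremal prior inside an arbitrary problem. The random distortions have size $k^{-1/2}$, but their first-order effects average to zero. Two lemmas make this precise, with constants that do not depend on the dimension of the prior.

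Let $X$ have finite support $F\subset\mathbb R^d$. For a symmetric matrix $\Delta$ define the seminorm

$$\|\Delta\|_*=\max_{x,y\in F}|x'\Delta y|.$$

For $J\succeq0$, let $X_1,X_2,\dots$ be conditionally independent draws from the posterior of $X$ given $J^{1/2}X+Z$. Write $E_J$ for expectation under their joint law, and put

$$B(J,D)=\tfrac12E_J\,(X_1-X_2)'D(X_1-X_2).$$

If $A'A=J$ and $P'P=D$, this is the Bayes risk for estimating $PX$ from $AX+Z$. In particular $B(I,I)=B(X)$.

**Lemma 6.** *There are linear functionals $\psi_1,\psi_2$, depending only on the law of $X$, with $|\psi_1(\Delta)|\le8\|I\|_*\|\Delta\|_*$ and $|\psi_2(\Delta)|\le2\|\Delta\|_*$, such that for $J,D\succeq0$,*

$$\big|B(J,D)-B(X)-\psi_1(J-I)-\psi_2(D-I)\big|\le96\|I\|_*\|J-I\|_*^2+8\|J-I\|_*\|D-I\|_* .$$

**Proof:** We use the Gaussian interpolation familiar from spin glass theory (Talagrand (2011)). Let $p_x=P(X=x)$. Put $\ell_x=\exp(\langle x,\zeta\rangle-x'Jx/2)$, where $\zeta\sim N(0,J)$. By Bayes' formula, for any function $f$ on $F^j$,

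$$E_Jf=E\Psi(\ell),\qquad\Psi(\ell)=\Big(\sum_xp_x\ell_x\Big)^{1-j}\sum_{x_1,\dots,x_j}f(x_1,\dots,x_j)\prod_{i=1}^jp_{x_i}\ell_{x_i}.$$

Put $\Delta=J-I$ and $J_t=I+t\Delta$ for $0\le t\le1$. Along this path the Gaussian vector $(\log\ell_x)$ has mean and covariance affine in $t$. Gaussian integration by parts gives

$$\frac d{dt}E\Psi(\ell)=\frac12\sum_{x,y}x'\Delta y\ E[\ell_x\ell_y\,\partial_x\partial_y\Psi(\ell)].$$

The first-derivative terms from the mean and the covariance cancel. The differentiation is justified because each derivative of $\Psi$ in the variables $\log\ell_x$ is bounded by a multiple of $\sum p_x\ell_x$.

With $\Delta_{il}=X_i'\Delta X_l$, this identity becomes

$$\frac d{dt}E_{J_t}f=E_{J_t}\Big[f\cdot\Big(\sum_{i<l\le j}\Delta_{il}-(j-1)\sum_{i\le j}\Delta_{i,j+1}+\binom j2\Delta_{j+1,j+2}\Big)\Big].$$

The factor in parentheses has absolute value at most $2j(j-1)\|\Delta\|_*$. Apply the formula with $j=2$, and then again with $j=4$. For $f$ on $F^2$, the first two derivatives of $E_{J_t}f$ are bounded by $4\|\Delta\|_*\max|f|$ and $96\|\Delta\|_*^2\max|f|$. The first derivative at $t=0$ is linear in $\Delta$.

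The function defining $B(J,D)$ is bounded by $2\|D\|_*$. Write $B(J,D)=B(J,I)+B(J,D-I)$. Expand the first term to first order and the second to order zero about $J=I$. Taylor's theorem gives the result, with $\psi_2=B(I,\cdot)$. ∎

**Lemma 7.** *Suppose $0\in F$ and $\omega(F)\le w$. Let $G$ be a $k\times d$ matrix with independent $N(0,1/k)$ entries, and let $0\preceq A\preceq I_k$. Then $\Delta_A=G'AG-(\operatorname{tr}A/k)I$ has mean zero, and*

$$\big(E\|\Delta_A\|_*^4\big)^{1/4}\le Cw^2/\sqrt k.$$

**Proof:** The mean is immediate. For the bound we use Theorem 1.4 of Liaw, Mehrabian, Plan and Vershynin (2017), whose Gaussian case goes back to Schechtman (2006). If $\Gamma$ is a $j\times d$ standard Gaussian matrix, $K\subset\mathbb R^d$ is bounded and $z\ge0$, then with probability at least $1-2e^{-z^2}$,

$$\sup_{x\in K}\big||\Gamma x|-\sqrt j\,|x|\big|\le C\Big(\omega(K)+z\sup_{x\in K}|x|\Big).$$

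The matrix $A$ is a convex combination of orthogonal projections. We may therefore assume that it is a projection, of rank $j$.

Take $K=F-F$. This set contains $F$, has width at most $2w$, and lies in the ball of radius $\sqrt{2\pi}\,w$. Hence $\delta=\sup_{x\in K}\big||AGx|-\sqrt{j/k}\,|x|\big|$ has $L^8$ norm at most $Cw/\sqrt k$. For $x\in K$,

$$|x'\Delta_Ax|\le\delta^2+2\sqrt{2\pi}\,w\,\delta.$$

The identity $2x'\Delta_Ay=x'\Delta_Ax+y'\Delta_Ay-(x-y)'\Delta_A(x-y)$ finishes the proof. ∎

**Proof of the last inequality in (4.1):** Fix $\Theta$, $T$ and a prior $g$ with $W\ne0$. We shall show that

$$R_N\ge\frac{\operatorname{tr}W}{k}\Big(\frac1\kappa-\frac Ck\Big).\tag{4.4}$$

By Lemma 1, this gives $\Lambda_k\le\kappa k+O(1)$ for all $k$ beyond an absolute constant. The remaining $k$ are covered by $\Lambda_k\le1.25k$.

*Step 1: a large eigenvalue.* Suppose that a unit vector $e$ satisfies $e'We>2\operatorname{tr}W/k$. Lemma 1 and (2.1), applied to the single functional $e'T$, give

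$$R_N\ge e'We/1.25>1.6\operatorname{tr}W/k.\tag{4.5}$$

Since $1/\kappa\le24/17<1.6$, (4.4) follows. We may therefore assume $W\preceq(2\operatorname{tr}W/k)I$.

*Step 2: choice of the prior.* Let $M$ be the symmetric square root of the Moore–Penrose inverse of $W$. Then

$$MSM+MVM\preceq I,\qquad MW^2M=W .$$

Put $v=\operatorname{tr}(MVM)/k$. Since $W=TL'\ne0$, we have $V\neq0$. Together with $V\preceq W$, this gives $0<v\le1$. Also $E_g|Mb|^2\le k(1-v)$.

Let $w$ be the largest number in $(0,4]$ with $w^2(1-v)\le v$. Then

$$w^2/v\le1+w^2\le17,\qquad\rho_w/v\ge1/\kappa.\tag{4.6}$$

If $w<4$, the second inequality holds because $v=w^2/(1+w^2)$. If $w=4$, it holds because $\rho_4>2$.

Choose $X$ with finite support $F\subset\mathbb R^d$ such that $\omega(F)\le w$ and $B(X)\ge\rho_w-w^2/k$. Translate it so that $0\in F$. Then $\|I\|_*\le2\pi w^2\le32\pi$.

*Step 3: the embedding.* Let $G$ be as in Lemma 7. Below, $E$ without a subscript is expectation over $G$. Put

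$$H(G)=v^{-1/2}E_g\,h_F(G'Mb).$$

For fixed $b$, the vector $G'Mb$ is $N(0,|Mb|^2I/k)$. Hence

$$EH=(kv)^{-1/2}\,\omega(F)\,E_g|Mb|\le w\sqrt{(1-v)/v}\le1 .$$

Since $MSM\preceq I$, the function $H$ is Lipschitz in the Frobenius norm, with constant $\sqrt{2\pi w^2/v}\le\sqrt{34\pi}$. By Gaussian concentration, $\eta=H-EH$ satisfies $Ee^{z\eta}\le e^{17\pi z^2/k}$ for all real $z$.

Put $t=e^{-\eta}$. Then $tH\le e^{-\eta}(1+\eta)\le1$. From $E\eta=0$ and $|t^2-1|\le2|\eta|e^{2|\eta|}$ we also get

$$0\le E(t^2-1)\le C/k,\qquad\big(E(t^2-1)^4\big)^{1/4}\le C/\sqrt k.\tag{4.7}$$

For every $G$, the set $K=tv^{-1/2}MGF$ has $E_gh_K(b)=tH\le1$. Apply Lemma 2(a) with $u=tv^{-1/2}MGX$. It gives

$$R_N\ge\frac{\operatorname{tr}W}{kv}\,B(J,D),\qquad J=\frac{t^2}{v}\,G'MVMG,\qquad D=\frac{kt^2}{\operatorname{tr}W}\,G'WG.\tag{4.8}$$

*Step 4: averaging.* Write $J=t^2(I+\Delta_1)$ and $D=t^2(I+\Delta_2)$. Apply Lemma 7 to $MVM$ and to $kW/(2\operatorname{tr}W)$; the latter is allowed by Step 1. Both $\Delta_1$ and $\Delta_2$ have mean zero, and by (4.6),

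$$\big(E\|\Delta_1\|_*^4\big)^{1/4}\le\frac{Cw^2}{v\sqrt k}\le\frac{17C}{\sqrt k},\qquad\big(E\|\Delta_2\|_*^4\big)^{1/4}\le\frac{Cw^2}{\sqrt k}.$$

Now $t^2(I+\Delta)-I=(t^2-1)I+\Delta+(t^2-1)\Delta$. Therefore (4.7) and the Cauchy–Schwarz inequality give

$$\|E(J-I)\|_*\le C/k,\qquad E\|J-I\|_*^2\le C/k,$$

$$\|E(D-I)\|_*\le Cw^2/k,\qquad E\|D-I\|_*^2\le Cw^4/k .$$

Take expectations in Lemma 6, using the linearity of $\psi_1$ and $\psi_2$. This yields $EB(J,D)\ge\rho_w-Cw^2/k$. Averaging (4.8) over $G$ and applying (4.6) proves (4.4). ∎

**Remark:** The example also limits asymptotic bounds of the Donoho–Liu type, in which the class is fixed and the noise level $\sigma$ tends to zero.

Take problems $(\Theta_j,T_j)$, scaled so that $R_N=1$, with $R_A\to\Lambda_k$. Let $\sigma_j$ decrease sufficiently fast. In $\ell_2$ consider the compact convex set $\prod_j\sigma_j\Theta_j$ and the target $\sum_j\sigma_j^{-1/2}T_j\theta^{(j)}$.

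At noise level $\sigma_j$, the earlier blocks can be estimated without bias with risk $o(\sigma_j)$. The later blocks can be estimated by zero with squared error $o(\sigma_j)$. So the minimax risk is at most $\sigma_j(1+o(1))$. Fixing all blocks except the $j$th shows that the affine risk is at least $\sigma_j(\Lambda_k-o(1))$. Thus $\limsup_{\sigma\to0}R_A/R_N\ge\Lambda_k$ for this one class.

## 5. Noiseless and Symmetric Problems

For one functional, symmetric intervals already give the worst ratio. For large $k$, both noise and asymmetry are needed.

Let $\Lambda_k^0$ be the least constant such that $R_A\le\Lambda_k^0R_N$ whenever the observation is an exact linear image $P\theta$. Here $P$, $T$ and the compact convex set $\Theta\subset\mathbb R^n$ are arbitrary. Let $\Lambda_k^{\rm sym}$ be defined as $\Lambda_k$, but with the restriction $\Theta=-\Theta$.

**Theorem 3.** *(a) For every $k\ge1$, $\ \Lambda_k^0=2k^2/(\pi a_k)$. In particular $\Lambda_2^0=16/\pi^2$, $\ \Lambda_3^0=9/4$ and $\Lambda_k^0/k\to2/\pi$.*

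*(b) $\limsup_{k\to\infty}\Lambda_k^{\rm sym}/k\le2/\pi<\kappa$.*

The number in (a) is the square of the projection constant of Euclidean $k$-space. The upper bound below adapts the classical spherical averaging argument for that constant.

**Proof:** (a) As in Lemma 1, $R_A=\sup_g\operatorname{tr}S$ with $S=E_gbb'$. Now $b$ is the residual in the affine regression of $T\theta$ on $P\theta$. Thus $E_gb=0$, $\ PE_g\theta b'=0$ and $TE_g\theta b'=S$.

For a unit vector $u$ let $m_u=E_g|\langle u,b\rangle|$. If $m_u>0$, the two points

$$m_u^{-1}E_g\big[(|\langle u,b\rangle|\pm\langle u,b\rangle)\,\theta\big]$$

lie in $\Theta$ and give the same observation. Their targets differ by $2Su/m_u$. Hence $u'Su\le|Su|\le m_u\sqrt{R_N}$. This also holds when $m_u=0$.

Average over the sphere, where $E|U_1|=\sqrt{2/(\pi a_k)}$, and use $E_g|b|\le\sqrt{\operatorname{tr}S}$. We obtain

$$\frac{\operatorname{tr}S}{k}\le\Big(\frac{2R_N\operatorname{tr}S}{\pi a_k}\Big)^{1/2},$$

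which is the upper bound.

For the lower bound take the example of Section 4, observe only $y(f)$, exactly, and estimate $x(f)$. The prior used there gives $R_A\ge k$. Given $y$, the target lies in $K(y)$, whose width is at most $1/\beta$ by (4.2).

By (3.1) and concavity of the square root, every distribution on a compact set $K$ has total variance at most $\frac\pi2\omega(K)^2$. The largest such variance is the squared circumradius of $K$, so this is the inequality of Linhart (1977). Estimating by the circumcenter of $K(y)$ therefore gives $R_N\le\pi/(2\beta^2)$. Let $\varepsilon\to0$.

(b) We modify the proof of (4.4). Since $1.6>\pi/2$, (4.5) again lets us assume $W\preceq(2\operatorname{tr}W/k)I$. Keep $M$ and $v$.

Fix $d$, put $r^2=\pi v/2$, and let $X$ be uniform on $F=\{-r/\sqrt d,\,r/\sqrt d\}^d$. Lemma 5(a) with $\tau=1$ gives $B(X)\ge r^2e^{-\pi/(2d)}$. Define

$$H=\max_{x\in F}v^{-1/2}E_g|\langle Gx,Mb\rangle|,\qquad t=1/\max(1,H).$$

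Lemma 2(b) shows that (4.8) holds with this $t$.

Each of the $2^d$ terms in the maximum has mean at most 1. By the Gaussian Poincaré inequality, each has variance at most $\pi/(2k)$. So $t\le1$ and $E(1-t^2)^2\le C_d/k$, where $C_d$ depends only on $d$.

Apply Lemma 7 to $F\cup\{0\}$, whose width is at most $r\sqrt d$. It gives $E\|J-I\|_*^2\le C_d/k$ and $E\|D-I\|_*^2\le C_dr^4/k$. By Lemma 6, $EB(J,D)\ge B(X)-C_dr^2/\sqrt k$. Then (4.8) and Lemma 1 yield

$$R_N\ge\frac{\pi R_A}{2k}\Big(e^{-\pi/(2d)}-\frac{C_d}{\sqrt k}\Big).$$

Let $k\to\infty$ and then $d\to\infty$. Finally, $2/\pi<17/24\le\kappa$. ∎
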